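# A Short Convergence Proof for the Shrinking Projection Method for Split Best Proximity Point and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai and Tiammee stated a strong convergence theorem for a shrinking projection method in Hilbert spaces. It concerns solvable split problems given by a best proximally nonexpansive mapping with the proximal property and a monotone bifunction having resolvents. We give a short proof that rests on a single monotonicity inequality. The printed statement omits lower bounds on the relaxation parameters $\alpha_n$ and the resolvent parameters $r_n$, and is false without them. We require only $\sum\alpha_n^2=\sum r_n^4=\infty$, which holds whenever neither sequence tends to zero. The condition on $\alpha_n$ is the weakest possible.

*2020 Mathematics Subject Classification.* 47J25; 47H09; 41A29.

*Keywords.* Shrinking projection method; best proximity point; equilibrium problem; strong convergence.

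## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, and let $C,D\subset H_1$ and $K\subset H_2$ be nonempty closed convex sets. Consider a bounded linear operator $A:H_1\to H_2$, a mapping $S:C\to D$ and a bifunction $f:K\times K\to\mathbb R$. Writing $d(C,D)$ for the distance between $C$ and $D$, put

$$\mathrm{Best}_C S=\{p\in C:\|p-Sp\|=d(C,D)\},\qquad EP(f)=\{u\in K: f(u,v)\ge0\ \ \forall v\in K\}.$$

The split best proximity point and equilibrium problem, due to Tiammee and Suantai [12], asks for a point of

$$\Omega=\{p\in \mathrm{Best}_C S: Ap\in EP(f)\}.$$

The shrinking projection method goes back to Takahashi, Takeuchi and Kubota. For a single mapping, their result takes the following form.

**Theorem 1.1** ([11]). *Let $T:C\to C$ be nonexpansive with a fixed point, let $x_0\in Q_0=C$, and let $0<a\le\alpha_n\le1$. Put $u_n=(1-\alpha_n)x_n+\alpha_nTx_n$, $Q_{n+1}=\{v\in Q_n:\|u_n-v\|\le\|x_n-v\|\}$ and $x_{n+1}=P_{Q_{n+1}}x_0$. Then $\{x_n\}$ converges strongly to the fixed point of $T$ nearest to $x_0$.*

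In 2021, Suantai and Tiammee [9] adapted the method to the split problem. Starting from a set $Q_0$ and a point $x_0\in Q_0$, their scheme is

$$\begin{cases}
u_n=(1-\alpha_n)x_n+\alpha_nP_CSx_n,\\
y_n=P_C\big[u_n+\gamma A^*(T^f_{r_n}-I)Au_n\big],\\
Q_{n+1}=\{v\in Q_n:\|y_n-v\|\le\|u_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=P_{Q_{n+1}}x_0,\qquad n\ge0.
\end{cases}\tag{1}$$

The notation is recalled in Section 2. Theorem 3.1 of [9] asserts that $\{x_n\}$ converges strongly to a point of $\Omega\neq\emptyset$. It assumes that $S$ is best proximally nonexpansive, has the proximal property and maps $C_0$ into $D_0$, and that $x_0\in C_0$, $\alpha_n\in(0,1]$, $\limsup\alpha_n<1$ and $0<\gamma<1/\|A\|^2$.

That statement needs a repair. Its proof divides by $\alpha_n$ and $r_n$, but neither is assumed to be bounded below. Section 4 shows that the conclusion can then fail, even for the data of the numerical example in [9]. The initial set is also left unspecified, so we cover both natural choices, $Q_0=C$ and $Q_0=C_0$.

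In this paper we prove the theorem whenever $\sum\alpha_n^2=\sum r_n^4=\infty$. This includes the case $\liminf\alpha_n>0$, $\liminf r_n>0$ that the argument in [9] tacitly uses. We drop the assumptions $S(C_0)\subset D_0$ and $\limsup\alpha_n<1$, and we allow $\gamma<2/\|A\|^2$.

The proof in [9] relies on the P-property, a fixed point description of $\mathrm{Best}_C S$, a demiclosedness lemma, the closedness and convexity of $\Omega$, and two lemmas on resolvents. We replace all of these by Lemma 2.2, whose proof adds two inequalities. Two observations make this possible.

- The term usually discarded when one uses the nonexpansiveness of $P_C$ already forces $\|x_n-Sx_n\|\to d(C,D)$ along a subsequence.
- The inequality that keeps $\Omega$ inside $Q_n$ also shows that the limit solves the equilibrium problem.

The outline and the individual tools are known. The Cauchy argument appears in [9] and in Bauschke, Chen and Wang [2]. Square summability of the steps is in Bauschke and Combettes [3] and Chancelier [5]. Kimura and Takahashi [7], working with Mosco convergence, exploited the fact that parameters need only be controlled along a subsequence. Lemma 2.2 is the standard monotonicity computation of [6], with two parameters, and the use of firm nonexpansiveness to recover a gap vector is familiar from alternating projections [1]. Estimate (7) below is standard for split problems. It appears, for instance, in Zhou, Tan and Li [13], whose Theorem 4.2 treats a related scheme for self-mappings with fixed $r$, and whose Lemma 2.1 is a fixed-parameter analogue of our last limit argument. Our proof invokes none of these convergence theorems.

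## 2. Preliminaries

Let $C_0$ be the set of points of $C$ at distance $d(C,D)$ from some point of $D$, and define $D_0$ symmetrically.

**Definition 2.1** (cf. [10]). The mapping $S:C\to D$ is *best proximally nonexpansive* if
$$\|Sx-Sp\|\le\|x-p\|\qquad\text{for all }x\in C,\ p\in\mathrm{Best}_C S.$$
It has the *proximal property* if $x\in\mathrm{Best}_C S$ whenever $x_n\in C$, $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to d(C,D)$.

We shall need the proximal property only for strongly convergent sequences in $Q_0$.

The bifunction $f$ is *monotone* if $f(u,v)+f(v,u)\le0$ for all $u,v\in K$. For $r>0$ and $a\in H_2$, the *resolvent* $T_r^fa$ is a point $z\in K$ such that

$$f(z,v)+\tfrac1r\langle v-z,z-a\rangle\ge0\qquad\text{for all }v\in K.\tag{2}$$

Directly from (2), $T_r^fa=a$ if and only if $a\in EP(f)$.

We say that $f$ *has resolvents* if such a point $z$ exists for all $r$ and $a$. Scheme (1) presupposes this. In [9] it is ensured by conditions (A1)–(A4): $f(u,u)=0$; $f$ is monotone; $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$; and each $f(u,\cdot)$ is convex and lower semicontinuous. Under these conditions $f$ has resolvents [4, 6].

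The metric projection $z=P_Qx$ onto a nonempty closed convex set $Q$ is the point of $Q$ with $\langle v-z,z-x\rangle\ge0$ for all $v\in Q$. Thus $P_Q$ is the resolvent of the zero bifunction on $Q$.

**Lemma 2.2.** *If $f$ is monotone, $z=T_r^fa$ and $w=T_s^fb$, then*

$$\tfrac1r\langle z-w,z-a\rangle\le\tfrac1s\langle z-w,w-b\rangle.\tag{3}$$

*In particular, resolvents are unique, and metric projections satisfy*

$$\|P_Qx-P_Qy\|^2+\|(x-P_Qx)-(y-P_Qy)\|^2\le\|x-y\|^2.\tag{4}$$

*Proof.* Take $v=w$ in the inequality defining $z$ and $v=z$ in the one defining $w$. Adding them and using monotonicity gives (3). For $a=b$ and $r=s$, it reads $\|z-w\|^2\le0$. For $f=0$ and $r=s=1$, it says that the two vectors on the left of (4) have a nonnegative inner product. Their sum is $x-y$, so (4) follows. $\square$

## 3. Main results

**Theorem 3.1 (Strong convergence theorem).** *Let $H_1,H_2,C,D,K,A$ be as in Section 1. Let $S:C\to D$ be best proximally nonexpansive with the proximal property, let $f$ be a monotone bifunction on $K$ having resolvents, and suppose that $\Omega\ne\emptyset$. Let $Q_0$ be a closed convex set with $\Omega\subset Q_0\subset C$, and let $x_0\in Q_0$. Assume that $\alpha_n\in(0,1]$, $r_n>0$, $\gamma>0$, $\gamma\|A\|^2<2$ and*

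$$\sum_n\alpha_n^2=\sum_n r_n^4=\infty.\tag{5}$$

*Then (1) is well defined, and $\{x_n\}$ converges strongly to a point of $\Omega$ nearest to $x_0$.*

*Proof.* Fix any $p\in\Omega$ and write

$$z_n=P_CSx_n,\qquad t_n=T^f_{r_n}Au_n,\qquad e_n=t_n-Au_n,\qquad\kappa=\gamma(2-\gamma\|A\|^2)>0.$$

*Step 1: $\Omega\subset Q_n$.* Suppose that $x_n\in C$ has been defined. No point of $C$ is closer to $Sp$ than $d(C,D)$, so $p=P_CSp$. Hence (4) gives

$$\|z_n-p\|^2+\|(Sx_n-z_n)-(Sp-p)\|^2\le\|Sx_n-Sp\|^2\le\|x_n-p\|^2.\tag{6}$$

As $u_n$ lies between $x_n$ and $z_n$, we get $\|u_n-p\|\le\|x_n-p\|$. Since $T_1^fAp=Ap$, inequality (3) gives $\langle t_n-Ap,e_n\rangle\le0$, that is, $\langle u_n-p,A^*e_n\rangle\le-\|e_n\|^2$. Therefore

$$\|y_n-p\|^2\le\|u_n-p+\gamma A^*e_n\|^2\le\|u_n-p\|^2-\kappa\|e_n\|^2.\tag{7}$$

So $p$ satisfies both inequalities defining $Q_{n+1}$, and these are affine in $v$ after squaring. By induction, every $Q_n$ is closed, convex and contains $\Omega$. Thus (1) is well defined.

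*Step 2: convergence.* For $m\ge n$ we have $x_m\in Q_n$. Applying (4) to $P_{Q_n}$ at the points $x_0$ and $x_m$ gives

$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$

Thus $\|x_n-x_0\|$ is nondecreasing, and it is at most $\|p-x_0\|$ because $p\in Q_n$. Consequently $\{x_n\}$ is Cauchy, its limit $x^*\in C$ satisfies $\|x^*-x_0\|\le\|p-x_0\|$, and the steps $\delta_n=\|x_{n+1}-x_n\|$ satisfy $\sum\delta_n^2<\infty$.

Since $x_{n+1}\in Q_{n+1}$, the points $x_n,u_n,y_n$ all lie within $\delta_n$ of $x_{n+1}$. So $u_n,y_n\to x^*$, and (1) and (7) give

$$\alpha_n\|z_n-x_n\|=\|u_n-x_n\|\le2\delta_n,\qquad \kappa\|e_n\|^2\le2\delta_n\big(\|u_n-p\|+\|y_n-p\|\big).$$

Hence $e_n\to0$, and both $\sum\alpha_n^2\|z_n-x_n\|^2$ and $\sum\|e_n\|^4$ are finite. By (5),

$$\liminf_n\|z_n-x_n\|=0,\qquad\liminf_n\|e_n\|/r_n=0.$$

*Step 3: $x^*\in\Omega$.* Along a subsequence on which $z_n-x_n\to0$, we have $\|x_n-p\|^2-\|z_n-p\|^2\to0$. On this subsequence (6) forces $Sx_n-x_n\to Sp-p$, a vector of norm $d(C,D)$. The proximal property yields $x^*\in\mathrm{Best}_C S$.

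Finally, put $b=Ax^*$ and $w=T_1^fb$. Then $t_n=Au_n+e_n\to b$, and (3) gives

$$\langle t_n-w,\,e_n/r_n\rangle\le\langle t_n-w,\,w-b\rangle.$$

Along a subsequence on which $e_n/r_n\to0$, the limit of this inequality is $0\le-\|b-w\|^2$. So $T_1^fb=b$, which means $Ax^*\in EP(f)$. $\square$

In particular, we obtain the theorem of [9] with its missing hypotheses supplied.

**Corollary 3.2.** *Assume the hypotheses of [9, Theorem 3.1] listed in Section 1, with $f$ satisfying (A1)–(A4), and take $Q_0=C$ or $Q_0=C_0$. If (5) holds, for example if neither $\{\alpha_n\}$ nor $\{r_n\}$ tends to $0$, then the sequence (1) converges strongly to a point of $\Omega$.*

*Proof.* The set $C_0=\{x\in C:\operatorname{dist}(x,D)\le d(C,D)\}$ is closed and convex and contains $\Omega$. So Theorem 3.1 applies to either choice of $Q_0$. $\square$

## 4. Examples

The following examples are not needed for the proof. They show that the printed statement cannot hold without conditions such as (5).

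**Example 4.1.** Take the data of [9, Example 4.1]:
$$C=[-1,0]\times[0,1],\qquad D=[3,7]\times[0,1],\qquad K=[-3,0],$$
$$S(s,t)=(3-s,t/2),\qquad A(s,t)=3s,\qquad f(u,v)=(u-1)(v-u),$$
with $\gamma=1/20$ and $x_0=(0,1)$. Here $\Omega=\{(0,0)\}$. For $Q_0=C$ or $Q_0=C_0$ and any $r_n>0$, induction gives $Au_n=0$, $y_n=u_n=(1-\alpha_n/2)x_n$ and $x_{n+1}=(1-\alpha_n/4)x_n$. The choice $\alpha_n=2^{-n-1}$ is allowed in [9], but it gives $\|x_n\|\ge1-\frac14\sum_k\alpha_k=\frac34$ for all $n$.

**Example 4.2 (the condition on $\alpha_n$ is sharp).** Let $\{\alpha_n\}\subset(0,1]$ be any sequence with $L=(\sum\alpha_n^2)^{1/2}<\infty$. Let $H$ have an orthonormal basis $h,h_0,h_1,\dots$. Take $H_1=H_2=C=D=K=Q_0=H$, $A=I$, $f=0$ and $x_0=0$. Define

$$Q_{n+1}=\{v\in Q_n:\langle v-x_n,h+h_n\rangle\ge\alpha_n\},\qquad x_{n+1}=P_{Q_{n+1}}0.$$

The set $Q_n$ is invariant under translation by multiples of $h_n$. Hence $x_n\perp h_n$ and $x_n+\alpha_nh_n\in Q_{n+1}$. It follows that $\|x_{n+1}\|^2\le\|x_n\|^2+\alpha_n^2$, so $\|x_n\|\le L$. The points $x_n$ are distinct because $x_n\notin Q_{n+1}$.

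Put $p=(L+1)h$. Define $Sx_n=x_n+h+h_n$ for each $n$, and $Sx=p$ at all other points. Then $\Omega=\mathrm{Best}_C S=\{p\}$, and $S$ is best proximally nonexpansive because

$$\|Sx_n-p\|^2-\|x_n-p\|^2=2\big(\langle x_n,h\rangle-L\big)\le0.$$

If $\|v_k-Sv_k\|\to0$, then eventually $v_k$ is none of the points $x_n$. So $Sv_k=p$ for large $k$, and $v_k\to p$. Thus $S$ has the proximal property.

In (1) we have $y_n=u_n=x_n+\alpha_n(h+h_n)$, and $\|u_n-v\|\le\|x_n-v\|$ is equivalent to $\langle v-x_n,h+h_n\rangle\ge\alpha_n$. So $\{x_n\}$ is exactly the sequence generated by (1). Nevertheless $\|x_n-p\|\ge1$ for all $n$.

**Example 4.3 (a condition on $r_n$ is needed).** Take $H_1=C=D=Q_0=\mathbb R$, $S=I$, $H_2=K=\mathbb R^2$, $Ax=(x,0)$ and $f(u,v)=u_1v_2-u_2v_1$, with $\gamma=1/2$ and $x_0=1$. Then (A1)–(A4) hold, $\Omega=\{0\}$ and $T_r^f(x,0)=(x,-rx)/(1+r^2)$. For any choice of $\alpha_n$, scheme (1) reduces to

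$$x_{n+1}=\Big(1-\frac{r_n^2}{4(1+r_n^2)}\Big)x_n.$$

The limit is positive whenever $\sum r_n^2<\infty$.

We do not decide the remaining case $\sum r_n^4<\infty=\sum r_n^2$. There $r_n\to0$, so it lies outside the range $\liminf r_n>0$ used in [12] and implicit in [9].
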